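\documentclass[a4paper,11pt]{article}
\usepackage[lmargin=30mm,rmargin=30mm]{geometry}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}
 {\begin{trivlist} \item[] {\bf Proof.\ }}{\hfill$\Box$ \end{trivlist}}
\newenvironment{proofof}[1]
 {\begin{trivlist} \item[] {\bf Proof of #1:\ }}{\hfill$\Box$ \end{trivlist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\capp}{\mathrm{cap}}

\title{Two-Level Partitioning of Unit Disk Graphs and Their Squares:\\
A Subexponential Algorithm and an\\ Almost Exponential Lower Bound under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The {\em two-level partition problem}\/ models the assignment of identifiers in a mobile network. Its conflict graph is obtained by squaring a unit disk graph. We show that the squaring step changes the worst-case complexity of the problem. Suppose that the moduli and weights are fixed and that the $n$ points in the plane are given. On the unit disk graph, the problem can be solved in time $2^{\Ot(n^{10/13})}$. On its square, no algorithm finds an optimal solution in time $2^{o(n/\log^5 n)}$, assuming the Exponential Time Hypothesis (ETH). The algorithm handles any fixed symmetric matrix of interference costs, together with arbitrary node costs. In that generality, ETH implies that the exponent $10/13$ cannot be lowered below $3/4$.
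\\*[2mm]
{\bf Keywords}: graph partitioning, unit disk graphs, exact algorithms, telecommunications.
\end{abstract}

\section{Introduction}

Each base station in an LTE network carries an integer identifier, and nearby stations interfere when their identifiers agree modulo certain small numbers. Fairbrother, Letchford \& Briggs \cite{FLB} modelled this as the {\em two-level partition problem}\/ (2L-PP). An edge of a conflict graph costs $w$ if its two identifiers agree modulo $k$, and a further $w'$ if they agree modulo $kk'$.

The conflict graphs in \cite{FLB} are built in two steps. First, devices within range of each other are joined, which gives a {\em unit disk graph}\/ $G$. Second, devices with a common neighbour are joined, which gives the {\em square}\/ $G^2$. The exact algorithm in \cite{FLB} is fast when these graphs are sparse. As they become denser, its preprocessing loses its effect and its branching time rises steeply. This raises the question of whether the geometry can be exploited by {\em any}\/ exact algorithm, regardless of density.

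The answer depends on the second step. For all fixed $k,k'\geqslant2$ and $w\geqslant w'>0$, and with the points given, we prove the following.
\begin{itemize}
\item On $G^2$, an optimal solution cannot be found in time $2^{o(n/\log^5n)}$ unless the Exponential Time Hypothesis (ETH) fails (Theorem~\ref{th:square}). In the worst case, complete enumeration is therefore optimal up to logarithmic factors in the exponent.
\item On $G$, an optimal solution can be found in time $2^{\Ot(n^{10/13})}$ (Theorem~\ref{th:alg}).
\end{itemize}
The second result holds for any fixed symmetric cost matrix and arbitrary node costs. For one such matrix, we show that ETH rules out time $2^{o(n^{3/4})}$ (Theorem~\ref{th:disk}). So the exponent of the general algorithm is within $1/52$ of the best possible.

The paper is organised as follows. Section~\ref{se:lit} reviews the literature. Section~\ref{se:lower} formulates the problem and gives the two lower bounds. Section~\ref{se:alg} describes the exact algorithm, and Section~\ref{se:conc} concludes. The longer proofs are in the Appendix. Throughout, $\Ot$ hides powers of $\log n$, and factors polynomial in the input length are omitted from running times.

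\section{Literature Review} \label{se:lit}

We discuss earlier algorithms and lower bounds in Subsection~\ref{sub:prev}, and list the known results that we use in Subsection~\ref{sub:tools}.

\subsection{Exact algorithms and lower bounds} \label{sub:prev}

The 2L-PP extends the $k$-partition problem \cite{CR}, which for $k=2$ is equivalent to max-cut. D\'{\i}az \& Kami\'nski \cite{DK} showed that max-cut is NP-hard on unit disk graphs.

De Berg {\em et al.}\ \cite{BBKMZ} solve many problems on unit disk graphs in time $2^{O(\sqrt n)}$, using separators made of cliques. Their method needs a solution to have few possible states on each clique. This fails for partition problems, since a clique has exponentially many balanced colourings.

The closest work is that of Kisfaludi-Bak, Okrasa \& Rz\c{a}\.{z}ewski \cite{KOR}. They solve list homomorphism problems on intersection graphs of similarly sized fat objects in time $2^{O(n^{2/3}\log n)}$, provided that the target graph has no triangle of looped nodes. For disks of {\em arbitrary}\/ radii, and one particular target, they rule out time $2^{o(n/\log n)}$ under ETH. They also ask whether unweighted max-cut is subexponential on unit disk graphs. That problem is a special case of Theorem~\ref{th:alg}. In contrast with their lower bound, Theorem~\ref{th:square} uses equal radii and no lists.

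Marin \& Watrigant \cite{MW} recently identified problems on such intersection graphs whose optimal exponent in the plane is $2/3$, rather than $1/2$. As for squares, proper colouring remains subexponential on squares of planar graphs \cite{AMNS}.

\subsection{Tools} \label{sub:tools}

By the sparsification lemma \cite{IPZ} and the standard linear reductions, ETH excludes time $2^{o(N)}$ for 3-colouring and for max-cut on $N$-vertex graphs of suitably bounded degree. We also need three geometric facts.
\begin{itemize}
\item[(F1)] There is a constant $s_0$ such that every finite set $Z$ of points in the plane has a subset $Z'$ with $|Z'|\leqslant s_0$ and the following property. The proportions of $Z$ and of $Z'$ lying in any disk differ by at most $1/20$ \cite{VC}. We call $Z'$ a {\em sketch}\/ of $Z$.
\item[(F2)] If the incidence graph of $N$ points and $N'$ half-spaces in $\mathbb R^3$ contains no $K_{s,s}$, then it has $O(s(N+N'))$ edges \cite[Lemma 3.12]{CH}. By the usual lifting, this also holds for disks in the plane, and for their complements.
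\item[(F3)] Let $Q,Q'$ be sets of diameter at most $1/100$ whose distance is between $0.9$ and $1$. Let $R\subseteq Q$ have $N$ points, and let $s\geqslant1$. Among the subsets of $R$ cut out by unit disks centred in $Q'$, only $O(Ns+1)$ contain at most $s$ points or omit at most $s$ points.
\end{itemize}
Fact (F3) is the classical bound for pseudo-lines (cf.\ \cite{GP}). Indeed, place $Q'$ above $Q$, and sweep the upper unit semicircles about the points of $R$ across $Q'$. Any two cross at most once. So each is overtaken at most $s+1$ times while it is among the top $s+1$, and the bottom is symmetric.

We also borrow several ideas. Estimating local costs from a guessed sample is due to \cite{AKK}, and our two-stage estimate is akin to the relative approximations of \cite{HS}. Our separators use a greedy rule in the style of \cite{KW} and a ball of random radius as in \cite{HP}. The reduction to a small region is the shifting method of \cite{HM}; see also \cite{KOR,MW}. Routing a graph through logarithmically many monotone layers is familiar from queue layouts \cite{DW}.

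\section{Formulation and Lower Bounds} \label{se:lower}

We give a general formulation in Subsection~\ref{sub:form}. Subsection~\ref{sub:square} deals with squares, and Subsection~\ref{sub:disk} with unit disk graphs.

\subsection{Formulation} \label{sub:form}

Fix a set of $q$ colours and a symmetric rational $q\times q$ matrix $W$. An instance of the problem P$(W)$ consists of a graph $(V,E)$ with $n$ nodes and rational node costs $f_v(c)$. One seeks a colouring $\sigma$ that minimises
\[
\sum_{v\in V}f_v(\sigma_v)+\sum_{\{u,v\}\in E}W(\sigma_u,\sigma_v).
\]
In the 2L-PP, $f=0$ and the colours are the pairs $ab$ with $0\leqslant a<k$ and $0\leqslant b<k'$. The pair $ab$ stands for the identifier $a+kb$, and we call $a$ its {\em residue}. The entry of $W$ is $w+w'$ for equal colours, $w$ for distinct colours with the same residue, and $0$ otherwise.

A unit disk graph is given by rational points in the plane, two being adjacent when their distance is at most $1$. We allow points to coincide. This is harmless: a slight contraction, followed by a perturbation, makes the points distinct, with no three collinear, and leaves the graph unchanged. Implicit constants may depend on $W$.

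\subsection{Squares of unit disk graphs} \label{sub:square}

\begin{theorem} \label{th:square}
Fix $k,k'\geqslant2$ and rationals $w\geqslant w'>0$. Under ETH, no algorithm finds an optimal 2L-PP solution on the square of an $n$-node unit disk graph in time $2^{o(n/\log^5n)}$. This holds even if the points are given and lie in a rectangle of size $O(\log n)\times4$.
\end{theorem}

We reduce from max-cut on a multigraph $\Gamma$ of bounded degree. By doubling edges and adding loops, we may assume that $\Gamma$ is $D$-regular, for an even constant $D$. Let $m=D|V(\Gamma)|$ and $J=\lceil\log_2m\rceil+1$. For a large even constant $\kappa$, put
\[
K=\kappa J,\qquad S=Km,\qquad S_1=KS,\qquad S_2=K^2S,\qquad S_3=K^3S.
\]
Implicit constants in the cost estimates below do not depend on $\kappa$.

The idea is that, in a square, a bundle of $m$ wires can be split into two interleaved bundles, and merged in a new order, within a region of constant size. A rigid `frame' restricts each node on a wire to two colours.

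\paragraph{Links and anti-links.}
A {\em cluster}\/ is a set of nodes on the vertical line through a point, its {\em site}, all within $10^{-4}$ of that point. Heights in a cluster are measured from its site. Nodes outside clusters are called {\em relays}. Two clusters $P,Q$ with horizontally aligned sites can be connected in two ways.

If the sites are at distance $2$, a relay placed midway at height $y$ is adjacent in $G$ to just those nodes of $P\cup Q$ that have height $y$. We call a set of such relays a {\em link}.

Now let the sites be at distance $1.1$ or $1.3$. Give the nodes integer labels that depend only on height, and are non-decreasing in $P$ and non-increasing in $Q$. Let $\lambda$ run over the half-integers from just below the least label to just above the greatest. On each of the two vertical lines, choose a point that strictly separates the labels below $\lambda$ from those above. Put a relay at both intersections of the unit circles about these two points. The upper relay is adjacent to the nodes of $P$ with label above $\lambda$ and the nodes of $Q$ with label below $\lambda$. The lower relay is adjacent to the other nodes of $P\cup Q$. So $u\in P$ and $v\in Q$ share one of these relays if and only if their labels {\em differ}. We call this an {\em anti-link}. Every node of $P\cup Q$ is adjacent to some upper relay and to some lower relay. All the inequalities involved are strict, so the relays can be rounded to rational points.

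\paragraph{Signal clusters.}
The {\em signal clusters}\/ are
\[
C_{-1},\ A_0,B_0,C_0,\ A_1,B_1,C_1,\ \ldots,\ A_J,B_J.
\]
The sites of $A_j$, $B_j$ and $C_j$ are $(3.3j,0)$, $(3.3j+1.3,0)$ and $(3.3j+2,0)$. We also call these clusters $P_{-1},\ldots,P_{3J+1}$, from left to right.

Each of the $m$ incidences between a vertex and an edge of $\Gamma$ has a {\em wire}, which is a sequence of nodes called {\em tokens}. The wire starts at a token in $C_{-1}$ that represents its vertex. It then visits $A_0,\ldots,A_J$, passing through either $B_j$ or $C_j$ between $A_j$ and $A_{j+1}$. It ends at a token in $B_J$ that represents its edge. Only these first and last tokens are shared by different wires.

The tokens in $A_j$ have heights $\delta,\ldots,m\delta$, where $\delta=10^{-5}/(m+2)$. For $0\leqslant j<J$, a token in $C_j$ has the height of its predecessor, and a token in $B_j$ that of its successor. We route the wires so that:
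\begin{itemize}
\item[(i)] The wires of each vertex are consecutive in $A_0$, and those of each edge are consecutive in $A_J$. The tokens of $C_{-1}$ and $B_J$ have positive heights, in the reverse of these orders.
\item[(ii)] For $0\leqslant j<J$, two wires that both use $B_j$, or both use $C_j$, have opposite orders in $A_j$ and $A_{j+1}$.
\item[(iii)] One wire of each edge uses $B_{J-1}$, and the other uses $C_{J-1}$.
\end{itemize}
To achieve this, read $A_0,A_1,\ldots$ alternately upwards and downwards. Then (ii) permits one pass of a stable binary radix sort at each stage. The first $J-1$ stages sort the wires by edge, and the last stage keeps the order.

We fill each signal cluster up to size $S$ with {\em pins}\/ and {\em buffers}. Buffers have height $0$ in $A_j$, and height $-\delta$ elsewhere. Cluster $A_0$ has $D/2$ pins at height $(m+1)\delta$, which are {\em paired}\/ with all buffers of $C_{-1}$. Cluster $A_J$ has a pin at height $(m+1)\delta$, paired with the buffers of $B_J$, and one at height $(m+2)\delta$, paired with the buffers of $C_{J-1}$. There are no other pins.

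For $0\leqslant j<J$, we link $A_j$ to $C_j$, with a relay at each height occurring in $C_j$. We also link $B_j$ to $A_{j+1}$, with a relay at each height occurring in $B_j$. For $0\leqslant j\leqslant J$, we anti-link $A_j$ to $C_{j-1}$ and to $B_j$. By (i) and (ii), the $O(m)$ labels of each anti-link can be chosen so that nodes on opposite sides have equal labels exactly when they are consecutive tokens or are paired.

Each signal cluster is assigned an ordered {\em list}\/ of two colours:
\[
A_j\ (j<J):\ (00,10),\qquad A_J:\ (00,11),\qquad B_j:\ (00,01),\qquad C_j:\ (10,11).
\]
The lists are not part of the instance. They will be enforced by the frame.

\paragraph{The frame.}
For $-2\leqslant i\leqslant3J+1$, there is a cluster $F_i$ with site $(1.1i,1.9)$. For $i\geqslant-1$, it has a part $F_{i,c}$ of coincident nodes for each colour $c$, where
\begin{equation} \label{eq:size}
|F_{i,c}|=N_i-S_1\,\chi_i(c)-\frac S2\sum_{|h-i|\leqslant1}\chi_h(c).
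\end{equation}
Here $\chi_h$ is the indicator of the list of $P_h$, and is zero if $P_h$ does not exist. Also, $N_i=S_3$ for odd $i$ and $N_i=S_2$ for even $i$. The parts are placed in lexicographic order, upwards for odd $i$ and downwards for even $i$. Consecutive clusters are anti-linked, with the colours as labels. The cluster $F_{-2}$ has one part of size $S_1$ for each residue, placed downwards, and is anti-linked to $F_{-1}$ with the residues as labels. Finally, we put one relay, called a {\em tap}, at distance $0.99$ directly above the site of each $P_i$.

In total, there are $n=O(JS_3)=O(m\log^5m)$ nodes. Each node is adjacent in $G^2$ to $O(m)$ relays.

\begin{lemma} \label{le:graph}
In $G^2$, each cluster is a clique, and the edges between clusters are as follows:
\begin{itemize}
\item all pairs between $P_i$ and $F_i$;
\item all pairs between $F_i$ and $F_{i+1}$, except those with equal labels;
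\item all pairs between $P_i$ and $P_{i+1}$, except consecutive tokens and paired nodes;
\item consecutive tokens in linked clusters.
\end{itemize}
Moreover, each relay is adjacent to all or none of the nodes of any given signal cluster.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

The matrix $W$ is positive definite and has constant row sums. Let $\overline W$ be its mean entry. Then there are vectors $\phi(c)$, of equal length, with $\ip{\phi(c)}{\phi(d)}=W(c,d)-\overline W$. Their only linear dependency is $\sum_c\phi(c)=0$. Up to a constant, the cost of $\sigma$ is the sum of $\ip{\phi(\sigma_u)}{\phi(\sigma_v)}$ over the edges. For a node set $X$, write $\phi(X)=\sum_{v\in X}\phi(\sigma_v)$. A clique $X$ then costs $\frac12\|\phi(X)\|^2$ plus a constant.

\begin{lemma} \label{le:frame}
In any optimal solution, after a permutation of the colours that preserves $W$, every node of every part $F_{i,c}$ has colour $c$.
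\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{proofof}{Theorem \ref{th:square}}
Take an optimal solution, normalised as in Lemma~\ref{le:frame}, and keep the colours of the frame and the relays fixed. If $P_i$ has list $(a,b)$, put $\mu_i=(\phi(a)+\phi(b))/2$ and $d_i=\phi(a)-\phi(b)$. Then $\ip{d_i}{\mu_i}=0$. Indexing these vectors by the kind of cluster, we find that $\|d_A\|^2=2(w+w')$, $\|d_B\|^2=\|d_C\|^2=2w'$, $\ip{d_B}{d_C}=0$ and
\begin{equation} \label{eq:table}
\begin{array}{lll}
\ip{d_A}{d_B}=w', & \ip{d_A}{\mu_B}=w+w'/2, & \ip{d_B}{\mu_A}=w'/2,\\[1mm]
\ip{d_A}{d_C}=\mp w', & \ip{d_A}{\mu_C}=-(w+w'/2), & \ip{d_C}{\mu_A}=\pm w'/2.
\end{array}
\end{equation}
The lower signs apply to $A_J$, and the upper signs to the other $A_j$.

{\em The lists are respected.} By (\ref{eq:size}),
\begin{equation} \label{eq:tap}
\phi(F_i)=-2S_1\mu_i-S\sum_{|h-i|\leqslant1}\mu_h.
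\end{equation}
So the vectors of the neighbours of a node of $P_i$ sum to $-2S_1\mu_i+O(S)$. The product $\ip{\phi(c)}{\mu_i}$ is largest exactly when $c$ is on the list of $P_i$. For large $\kappa$, the node therefore has one of these two colours. Its vector is $\mu_i+sd_i/2$, and we call $s=\pm1$ its {\em spin}.

{\em Both spins are plentiful.} Write $\phi(P_i)=S\mu_i+\eta_id_i$. By Lemma~\ref{le:graph} and (\ref{eq:tap}), the cost of any assignment of spins is a constant plus
\[
\frac12\sum_{|h-i|\leqslant1}\eta_h\eta_i\ip{d_h}{d_i}+O(JmS).
\]
The error term covers the relays and the exceptional pairs. The quadratic form is strictly diagonally dominant, with a margin of at least $w'$ in each row. Comparison with $\eta=0$ gives $\sum_i\eta_i^2=O(JmS)=O(S^2/\kappa)$. So each spin occurs at least $S/4$ times in each signal cluster. Any change to the spins of tokens and pins can therefore be offset by buffers, so that all the vectors $\phi(P_i)$ stay the same.

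By Lemma~\ref{le:graph}, such a change affects only two kinds of cost term. There is a term $+\ip{\phi(\sigma_u)}{\phi(\sigma_v)}$ for consecutive tokens across a link, and a term $-\ip{\phi(\sigma_u)}{\phi(\sigma_v)}$ for each missing edge across an anti-link. In particular, each pin has the same residue as the buffers with which it is paired, since otherwise we could improve by changing it. So the pins paired with $C_{-1}$, $B_J$ and $C_{J-1}$ have colours $10$, $00$ and $11$, respectively.

{\em The linear terms are constant.} For $u\in P_h$ and $v\in P_i$, we have
\[
\ip{\phi(\sigma_u)}{\phi(\sigma_v)}=\ip{\mu_h}{\mu_i}+\tfrac12s_u\ip{d_h}{\mu_i}+\tfrac12s_v\ip{d_i}{\mu_h}+\tfrac14s_us_v\ip{d_h}{d_i}.
\]
By (\ref{eq:table}), the total linear coefficient of the spin of a token is $-Dw'/4$ in $C_{-1}$, is $-w'/2$ in $B_J$, is $w'/2$ in $C_{J-1}$, and is zero in every other cluster. The pins give the buffers exactly the same coefficients. So the linear terms depend only on the vectors $\phi(P_i)$. It follows that the spins of the tokens minimise the sum of the quadratic terms, which are of the form $\pm\frac14w's_us_v$ for consecutive tokens $u,v$.

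{\em The cut.} Each stage of a wire contributes two quadratic terms. By (\ref{eq:table}), their coefficients have opposite signs, except at a passage through $C_{J-1}$, where they have the same sign. By (iii), the two wires of an edge therefore have opposite products of signs, and they have equal length. So all terms on these two wires can be minimised simultaneously if and only if the two vertex tokens have different spins. Otherwise, the least possible excess is $w'/2$. Hence the spins of the tokens of $C_{-1}$ form a maximum cut of $\Gamma$.

An algorithm with running time $2^{o(n/\log^5n)}$ would find this cut in time $2^{o(m)}$.
\end{proofof}

\subsection{Unit disk graphs} \label{sub:disk}

Without squaring, we have the following bound for the general problem.

\begin{theorem} \label{th:disk}
There is a fixed matrix $W$ such that, under ETH, P$(W)$ cannot be solved in time $2^{o(n^{3/4})}$ on unit disk graphs, even if the points are given.
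\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\section{Exact Algorithm} \label{se:alg}

\begin{theorem} \label{th:alg}
For every fixed $W$, the problem P$(W)$ on the unit disk graph of $n$ given points in the plane can be solved deterministically in time $2^{\Ot(n^{10/13})}$. If the points lie in a square of side $L\geqslant1$, it can be solved in time $2^{\Ot(L^{6/7}n^{4/7})}$.
\end{theorem}

In particular, the point sets of Theorem~\ref{th:square} can be handled in time $2^{\Ot(n^{4/7})}$ if the graph is not squared.

The algorithm has two stages. Preprocessing (Subsection~\ref{sub:pre}) reduces the objective to a sparse quadratic function. Separators (Subsection~\ref{sub:sep}) then allow us to minimise it recursively. We combine the stages in Subsection~\ref{sub:all}.

Until then, the points lie in a square of side $L\leqslant\sqrt n$ with a corner at the origin. They are distinct, and no three are collinear. We divide the square into $O(L^2)$ square {\em cells}\/ of diameter $1/100$. We put $a(u,v)=1$ if $\|u-v\|\leqslant1$, and $a(u,v)=0$ otherwise.

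Fix an optimal solution $\sigma$. To {\em guess}\/ $b$ bits means to branch over all $2^b$ possibilities. The algorithm returns the best colouring found in any branch, so we need only follow the branch in which all guesses about $\sigma$ are right.

\subsection{Preprocessing} \label{sub:pre}

Let $h_v(c)=f_v(c)+\sum_{u:\{u,v\}\in E}W(c,\sigma_u)$. By optimality, $\sigma_v$ minimises $h_v$. We say that colour sets $\Lambda_v$ are {\em lists of precision $t$}\/ if, for all $v$,
\[
\sigma_v\in\Lambda_v\qquad\mbox{and}\qquad h_v(c)\leqslant h_v(\sigma_v)+t\quad(c\in\Lambda_v).
\]
The colours with $f_v(c)\leqslant\min f_v+2n\max|W|$ form lists of precision $O(n)$. We will halve $t$ repeatedly, keeping it a power of two. Each round begins with the following construction.

\paragraph{Moves.}
Let $\tau$ be a known colouring with $\tau_v\in\Lambda_v$ for all $v$. A {\em move}\/ is a pair $(v,b)$ with $b\in\Lambda_v\setminus\{\tau_v\}$. Its position is $v$ and its {\em type}\/ is $(\tau_v,b)$. It is {\em true}\/ if $\sigma_v=b$, and {\em idle}\/ if $\sigma_v=\tau_v$. Let $M$ be the set of true moves. A {\em class}\/ consists of all moves of one type in one cell. For moves $y,z$ of types $(b,b')$ and $(c,c')$, put
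\[
\beta(y,z)=W(b',c')-W(b',c)-W(b,c')+W(b,c).
\]
The moves, or their types, {\em interact}\/ if $\beta(y,z)\ne0$. Applying a set of moves at distinct nodes changes the cost of $\tau$ by a known linear function, plus $\beta(y,z)a(y,z)$ for each pair $\{y,z\}$ in the set.

Call a region {\em simple}\/ if it is a Boolean combination of at most $s_0$ unit disks centred at nodes. We arrange that, for every class $K$ and every simple region $R$,
\begin{equation} \label{eq:bal}
\#\{\mbox{true moves of $K$ in $R$}\}\ \leqslant\ \#\{\mbox{idle moves of $K$ in $R$}\}+t.
\end{equation}
Whenever (\ref{eq:bal}) fails, we guess $K$ and $R$, and apply to $\tau$ all moves of $K$ in $R$. This lowers the Hamming distance from $\tau$ to $\sigma$ by more than $t$. So $\Ot(1+n/t)$ bits suffice.

\paragraph{Caps and groups.}
For each class $K$ we guess $|M\cap K|$ and, if this is positive, a sketch of $M\cap K$. This takes $\Ot(L^2)$ bits. For a move $z$, let $\epsilon(z,K)$ be the majority value of $a(y,z)$ over the sketch, or $0$ if there is no sketch. Define
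\[
\capp(z,K)=\{y\in M\cap K:\ a(y,z)\ne\epsilon(z,K)\}.
\]
By (F1), this set has at most $0.55|M\cap K|$ elements. If it is non-empty, then the unit circle about $z$ meets the cell of $K$.

We split each class into {\em groups}, according to the bits $\epsilon(z,\cdot)$. These bits are zero for distant classes, so each class has $O(1)$ groups. The next lemma is where the optimality of $\sigma$ is really used.

\begin{lemma} \label{le:sparse}
Let a class $K$ and a group $P$ have interacting types. For all $Y\subseteq M\cap K$ and $Z\subseteq P$, there are $O(t(|Y|+|Z|))$ pairs $(y,z)\in Y\times Z$ with $y\in\capp(z,K)$.
\end{lemma}
\begin{proof}
Let $T=C_1t$ and $s=C_2T$, where $C_1$ and $C_2$ are large integer constants. By (F2), it suffices to exclude $qT$ moves of $P$ whose caps have $5(s+t)$ common elements.

Suppose that such moves exist. Choose a set $Z_0$ of $T$ of them whose nodes all have the same colour $e$ in $\sigma$. At least $5(s+t)$ true moves of $K$ lie in all the caps of $Z_0$. On the other hand, by Markov's inequality, at least a fifth of the true moves of $K$ lie in at most $3T/4$ of these caps. Let $g(p)$ be the proportion of $Z_0$ within distance $1$ of a point $p$. We have found two sets of at least $s+t$ true moves of $K$ such that, for some $\gamma$, we have $g\geqslant\gamma+1/4$ on one set and $g\leqslant\gamma$ on the other. In particular, $Z_0$ is not in the cell of $K$.

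Define $g'$ like $g$, using a sketch of $Z_0$. The regions $R^+=\{g'\geqslant\gamma+1/5\}$ and $R^-=\{g'\leqslant\gamma+1/20\}$ are simple, and each contains one of the two sets. Every value of $g$ on $R^+$ exceeds every value on $R^-$ by at least $1/20$. By (\ref{eq:bal}), each region contains at least $s$ true moves and at least $s$ idle moves of $K$.

Let $K$ have type $(b,b')$, and put $\psi(c)=W(b',c)-W(b,c)$. Since the types interact, $\psi$ differs on the two colours in the type of $P$. So one of these colours, say $e'$, has $\theta:=\psi(e')-\psi(e)\ne0$. Suppose that $\theta>0$; otherwise exchange $R^+$ and $R^-$ below. Modify $\sigma$ in three ways:
\begin{itemize}
\item change the nodes of $Z_0$ from $e$ to $e'$;
\item change the nodes of $s$ true moves of $K$ in $R^+$ from $b'$ to $b$;
\item change the nodes of $s$ idle moves of $K$ in $R^-$ from $b$ to $b'$.
\end{itemize}
Each change respects the lists, so on its own it costs at most $t$. It remains to add the terms for adjacent pairs of changed nodes. Pairs inside $Z_0$ contribute $O(T^2)$. The other $2s$ nodes form a clique, and are changed in opposite directions in equal numbers, so their pairs contribute only $O(s)$. Pairs between the two cells contribute at most $-|\theta|sT/20$. The total change in cost is thus at most
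\[
(2s+T)t+O(T^2+s)-|\theta|sT/20.
\]
This is negative for large $C_1$ and $C_2$, which contradicts the optimality of $\sigma$.
\end{proof}

Since the caps are small on average, their sizes can be estimated cheaply.

\begin{lemma} \label{le:halve}
There is a constant $t_0$ such that, for $t\geqslant t_0$, lists of precision $t$ can be turned into lists of precision $t/2$ by guessing $\Ot(nt^{-3/4}+L^2)$ bits.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\paragraph{Contacts.}
When $t$ reaches its final value, we construct moves and groups once more, and guess $|M\cap P|$ for every group $P$. Let $C_3$ be a large constant. If $|M\cap P|\leqslant C_3t$, we guess $M\cap P$ and fix these moves. We then discard $P$, together with any other moves at the fixed nodes. This takes $\Ot(tL^2)$ bits. From now on, $M$ denotes the set of remaining true moves.

Let $P\subseteq K$ and $P'\subseteq K'$ be remaining groups with interacting types. We claim that $\epsilon(y,K')=\epsilon(z,K)$ for $y\in P$ and $z\in P'$. Otherwise, every such pair of true moves has $y\in\capp(z,K)$ or $z\in\capp(y,K')$. Lemma~\ref{le:sparse} then gives
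\[
|M\cap P|\,|M\cap P'|=O\big(t(|M\cap P|+|M\cap P'|)\big),
\]
which is false for large $C_3$.

Call a pair of interacting moves $y,z$ a {\em contact}\/ if $a(y,z)$ differs from this common bit. A contact has length between $0.99$ and $1.01$. Call a set of moves {\em admissible}\/ if it has at most one move at each node. Consider the admissible sets $N$ with $|N\cap P|=|M\cap P|$ for all groups $P$. For these, the cost is a constant plus
\begin{equation} \label{eq:val}
\sum_{y\in N}\lambda(y)+\sum_{{\rm contacts}\ \{y,z\}\subseteq N}\pm\beta(y,z),
\end{equation}
where the coefficients $\lambda(y)$ and the signs are known.

Each group has contacts with $O(1)$ groups. So Lemma~\ref{le:sparse} yields an integer $\Delta=O(t)$ such that $Y\times Z$ contains at most $\frac\Delta2(|Y|+|Z|)$ contacts whenever $Y\subseteq M$. Therefore, for every set $Z$ of moves,
\begin{equation} \label{eq:star}
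\mbox{at most $|Z|$ true moves have $\Delta$ or more contacts with $Z$.}
\end{equation}

\subsection{Separators} \label{sub:sep}

Each contact spans a line in the plane. We will show that contacts at the same node tend to span almost the same line. This lets us cut the instance in the space of lines.

Represent the line $\{p:\nu\cdot p=b\}$, where $\|\nu\|=1$, by the two points $\pm(\nu,b/L)\in\mathbb R^3$. The {\em distance}\/ between two lines, or two contacts, is the least distance between their representatives. This is a metric. Since all nodes have norm at most $2L$, it has the following properties.
\begin{itemize}
\item Two lines that meet at a node at angle $\theta$ are at distance at most $3\theta$.
\item If $\ell$ is at distance $r$ from $\ell_0$, then their angle is at most $2r$, and every node on $\ell$ lies within $3Lr$ of $\ell_0$ in the plane.
\item A ball of radius $2r$ contains at most $C_0$ lines at pairwise distances above $r/2$, where $C_0$ is an absolute constant.
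\end{itemize}

A {\em bend}\/ consists of two contacts $\{x,y\}$ and $\{x',y'\}$ such that $y$ and $y'$ are at the same node. We allow $y=y'$. Its {\em angle}\/ is the angle between the two lines, in $[0,\pi/2]$. Given a line $\ell_0$ and a number $\rho=O(1)$, a bend is {\em near}\/ if one of its contacts is within distance $5\rho$ of $\ell_0$.

\begin{lemma} \label{le:bend}
Let $0<\theta\leqslant\rho$. Consider near bends of angle at least $\theta$, no two of which share a move or are joined by a contact. There are $O(L^2\rho/\theta)$ of them.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{lemma} \label{le:sep}
Let $X$ be a set of moves spanning $m\geqslant1$ contacts, and let $\gamma=1/(2C_0)$. In polynomial time, one can list partitions $(S,X_1,X_2)$ of $X$ such that:
\begin{itemize}
\item[(a)] in each of them, no contact joins $X_1$ to $X_2$, no node has moves in both, and each $X_i$ spans at most $(1-\gamma)m$ contacts;
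\item[(b)] in at least one of them, $|S\cap M|=O(tL^2\log n)$.
\end{itemize}
\end{lemma}
\begin{proof}
We consider only moves in $X$. If $\gamma m\leqslant q^2$, put the ends of all contacts in $S$ and the other moves in $X_1$. Otherwise, take a smallest ball that is centred at a contact and contains at least $\gamma m$ contacts. Let $\ell_0$ be its centre and $\rho$ its radius. A line carries at most $q^2$ contacts, so $\rho>0$. The contacts within $2\rho$ of $\ell_0$ are covered by $C_0$ balls of radius $\rho/2$ centred at contacts. By minimality, they number at most $m/2$.

{\em Hitting the bends of a given angle.} Let $\theta=\rho2^{-j}$, where $0\leqslant j\leqslant\lceil\log_2n\rceil$. Start with $Z=\emptyset$, and call a move {\em blocked}\/ if it lies in $Z$ or has at least $\Delta$ contacts with $Z$. While some near bend of angle at least $\theta$ has no blocked move, add its moves to $Z$. Let $S_\theta$ be the final set of blocked moves. It meets every near bend of angle at least $\theta$.

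Each chosen bend has fewer than $4\Delta$ contacts with earlier ones. So the chosen bends split into $4\Delta$ families to which Lemma~\ref{le:bend} applies. Together with (\ref{eq:star}), this gives
\[
|S_\theta\cap M|\leqslant2|Z|=O(tL^2\rho/\theta).
\]
Let $s(x)$ be the largest $\theta$ with $x\in S_\theta$. If there is none, let $s(x)$ be the smallest $\theta$ considered. Then
\begin{equation} \label{eq:sum}
\sum_{x\in M\cap X}s(x)/\rho=O(tL^2\log n).
\end{equation}
Let the {\em leader}\/ of a bend be a fixed one of its moves with the largest value of $s$. If a near bend has leader $x$, and $s(x)<\rho$, then it avoids $S_{2s(x)}$. So its two contacts are within distance $6s(x)$ of each other.

{\em Cutting.} For $r\in[\rho,2\rho]$, call a contact {\em inner}\/ if it is within distance $r$ of $\ell_0$, and {\em outer}\/ otherwise. Let $S(r)$ consist of the leaders of all bends that have one inner and one outer contact. Once $S(r)$ is deleted, no node has contacts of both kinds. Let $X_1$ consist of the remaining moves at nodes that still have an inner contact, and let $X_2$ consist of the other remaining moves. Then (a) holds. At most $m+1$ partitions arise as $r$ varies, and we list them all.

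To prove (b), choose $r$ uniformly at random. Let $x\in S(r)$, with $s(x)\leqslant\rho/2$. Then $x$ belongs to a contact $e$ whose other end has $s$-value at most $s(x)$, and whose distance from $\ell_0$ is within $6s(x)$ of $r$. In particular, this distance is at most $5\rho$. If also $x\in S(r')$, we obtain such a contact $e'$ for $r'$. Either $e=e'$, or they form a near bend that avoids $S_{2s(x)}$. In both cases they are within distance $6s(x)$, so $|r-r'|\leqslant18s(x)$. Hence $x\in S(r)$ with probability at most $18s(x)/\rho$. This bound is trivial if $s(x)=\rho$. Now (b) follows from (\ref{eq:sum}).
\end{proof}

\subsection{Overall algorithm} \label{sub:all}

\begin{proofof}{Theorem \ref{th:alg}}
The {\em profile}\/ of a set of moves records how many of them lie in each group. There are $n^{O(L^2)}$ profiles. We describe a recursive routine whose input is a set $X$ of moves and coefficients $\lambda$. For each profile, it returns at most one admissible subset of $X$ with that profile. For the profile of $M\cap X$, it returns a set whose value (\ref{eq:val}) is at most that of $M\cap X$.

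If $X$ spans no contacts, we use dynamic programming over the nodes. Otherwise, we try every partition from Lemma~\ref{le:sep}, and every admissible set $N\subseteq S$ whose size is within the bound in (b). We add the contacts with $N$ to the linear terms, and delete the moves of $X_1\cup X_2$ at nodes used by $N$. We then recurse on $X_1$ and $X_2$, and combine $N$ with all pairs of returned sets. For each profile, we keep the best result. The guarantee follows by induction, from the partition in (b) with $N=M\cap S$.

The recursion has depth $O(\log n)$ and branching factor $n^{O(tL^2\log n)}$. Applied to the set of all moves, it yields an optimal solution. With the $O(\log n)$ rounds of Lemma~\ref{le:halve}, the total time is
\[
2^{\Ot(nt^{-3/4}+tL^2)}.
\]
Taking $t=\Theta((n/L^2)^{4/7})$, with $t\geqslant t_0$, gives the second bound of the theorem for $L\leqslant\sqrt n$. For larger $L$, complete enumeration meets that bound.

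For an arbitrary point set, let $L=\lceil n^{3/13}\rceil$. Cut the plane into half-open vertical strips of width $1$. Select every $L$th strip, with an offset for which the selected strips contain at most $n/L$ nodes. Do the same horizontally. Guess the colours of the selected nodes, and absorb their effect into the node costs. What remains splits into independent instances, each in a square of side $L$. The exponent is $\Ot(n/L+L^{6/7}n^{4/7})=\Ot(n^{10/13})$.
\end{proofof}

\section{Conclusions} \label{se:conc}

We have shown that, under ETH, the rule that devices with a common neighbour are in conflict has a decisive effect on the 2L-PP. Without it, geometry yields a subexponential algorithm at every density. With it, a network of logarithmic length can encode an arbitrary sparse max-cut instance with only polylogarithmic overhead. These are worst-case results. They do not determine the difficulty of the random instances on a torus used in \cite{FLB}, and the constants in our algorithm are too large for practical use.

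Two questions remain open. The first is to close the gap between $3/4$ and $10/13$, and to find the exponent of the 2L-PP itself, since Theorem~\ref{th:disk} uses node costs and a different matrix. The second is the complexity of max-cut on squares of unit disk graphs, since the proof of Theorem~\ref{th:square} needs four colours.

\section*{Appendix}

\begin{proofof}{Lemma \ref{le:graph}}
Every relay lies within $10^{-3}$ of one of the following {\em relay sites}:
\begin{itemize}
\item the link sites $(3.3j\pm1,0)$;
\item the signal anti-link sites $(3.3j\pm0.65,\pm y_1)$, where $y_1=\sqrt{1-0.65^2}\approx0.760$;
\item the frame anti-link sites $(1.1i+0.55,1.9\pm y_2)$, where $y_2=\sqrt{1-0.55^2}\approx0.835$;
\item the taps.
\end{itemize}
Apart from omissions at its ends, the pattern has period $3.3$ and is symmetric about the line $x=1.65$. The table lists all other sites within distance $1$ of a cluster site.
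\begin{center}
\begin{tabular}{lll}
\toprule
Cluster & At distance exactly $1$ & At distance at most $0.99$\\
\midrule
$A$ at $(0,0)$ & $(\pm0.65,\pm y_1)$, $(\pm1,0)$ & its tap\\
$B$ at $(1.3,0)$ & $(0.65,\pm y_1)$, $(2.3,0)$ & its tap, $(1,0)$, $C$\\
$C$ at $(2,0)$ & $(2.65,\pm y_1)$, $(1,0)$ & its tap, $(2.3,0)$, $B$\\
$F_i$ & its own anti-link sites & the tap of $P_i$\\
\bottomrule
\end{tabular}
\end{center}
Apart from the pairs in the middle column, any two sites are at distance at most $0.99$ or at least $1.03$. Between such sites, $G$ has all edges or none.

The table determines all paths of length at most two between clusters. Only one kind is unplanned. The link relays at $(1,0)$ join all of $B$ to those tokens of $A$ whose wires continue to $C$, and symmetrically at $(2.3,0)$. These pairs have different labels, so they are joined by the anti-link anyway. This proves the first statement.

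Now let a relay $r$ be adjacent in $G^2$ to a node of a signal cluster $P$. If $r$ is adjacent in $G$ to a node of $P$, or to a node adjacent to all of $P$, then we are done. Otherwise $r$ is adjacent to a relay at a site in the middle column, and hence to all other relays at that site. These relays cover $P$, unless $P$ is some $A_j$ and the site is a link site, say $(1,0)$. In that case, $r$ belongs to one of the sites $(1,0)$ and $(0.65,\pm y_1)$. So $r$ is equal or adjacent to every relay at one of the sites $(0.65,\pm y_1)$, and those relays cover $P$.
\end{proofof}

\begin{proofof}{Lemma \ref{le:frame}}
Call $F_i$ {\em heavy}\/ if $i$ is odd, and {\em light}\/ if $i\geqslant0$ is even. By Lemma~\ref{le:graph}, the cost of any colouring is a constant plus
\[
\sum_{i\ {\rm odd}}\Big(\tfrac12\|\phi(F_i)\|^2+\ip{\phi(F_i)}{\xi_i}\Big)-\sum_{i\geqslant-1}\sum_c\ip{\phi(F_{i,c})}{\phi(F_{i+1,c})}+O(JS_2^2+S_1S_3+JmS_3),
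\]
where $\xi_i=\phi(F_{i-1}\cup F_{i+1}\cup P_i)=O(S_2)$. The error term is $O(S_2S_3/\kappa)$. We use $\frac12\|x\|^2+\ip x\xi\geqslant\frac14\|x\|^2-\|\xi\|^2$, and compare an optimal solution with one in which each $F_{i,c}$ has colour $c$. This gives
\[
\frac14\sum_{i\ {\rm odd}}\|\phi(F_i)\|^2+w'\sum_{i,c}n_{i,c}=O(S_2S_3/\kappa),
\]
where $n_{i,c}$ counts the differently coloured pairs between $F_{i,c}$ and $F_{i+1,c}$.

These two parts span $\Theta(S_2S_3)$ pairs. So, for large $\kappa$, they have a common colour on all but a proportion $O(1/\kappa)$ of their nodes. This majority colour does not depend on $i$; call it $\pi(c)$. Also, $\|\phi(F_i)\|=O(S_3/\sqrt\kappa)$ for heavy $F_i$, so $\|\sum_c\phi(\pi(c))\|=O(1/\sqrt\kappa)$. This sum has only finitely many possible values, so it is zero for large $\kappa$. Hence $\pi$ is a permutation.

Consider a node of a light part $F_{i,c}$. The vectors of its neighbours sum to $-pS_3\phi(\pi(c))+O(S_3/\sqrt\kappa)$, with $p\in\{1,2\}$. So its colour is $\pi(c)$. In particular, $\phi(F_i)=O(S_1)$ for light $F_i$.

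Next, let $F_i$ be heavy, and recolour each of its parts $F_{i,c}$ with $\pi(c)$. This changes $x=\phi(F_i)$ to some $\bar x=O(S_1)$. Since $\frac12\|\bar x\|^2-\frac12\|x\|^2\leqslant\ip{\bar x-x}{\bar x}$, the change in cost is at most
\[
\sum_c\sum_{v\in F_{i,c}}\ip{\phi(\pi(c))-\phi(\sigma_v)}{\bar x+g_v}.
\]
Here $g_v$ is the sum of the vectors of the neighbours of $v$ outside $F_i$. We have $\bar x+g_v=-pS_2\phi(\pi(c))+O(S_1)$, with $p\in\{1,2\}$. So every node that is actually recoloured contributes a negative term. By optimality, there is no such node.

Finally, consider all colourings in which each $F_{i,c}$ has colour $\pi(c)$, for some permutation $\pi$. Their cost is a constant, independent of $\pi$, plus
\[
-S_3\sum_{v\in F_{-2}}\ \sum_{c\ {\rm of\ residue}\ r(v)}W(\sigma_v,\pi(c))+O(JmS_3+JS_1^2),
\]
where $r(v)$ is the label of $v$. The error term is $O(S_1S_3/\kappa)$. The inner sum can reach $k'w+w'$ if the $k'$ colours $\pi(c)$ have a common residue. Otherwise it is at most $(k'-1)w+w'$, which loses $wS_1S_3$ in total. So, in an optimal solution, $\pi$ permutes the residue classes. It therefore preserves $W$, and we apply $\pi^{-1}$.
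\end{proofof}

\begin{proofof}{Theorem \ref{th:disk}}
Take an instance of 3-colouring with $N$ vertices and bounded degree. Give each vertex a {\em horizontal}\/ and a {\em vertical}\/ variable, with values in $\{1,2,3\}$, and require the two to be equal. For each edge, require the horizontal variable of one end to differ from the vertical variable of the other.

Let $L=\Theta(N^{1/3})$ be prime. Assign the horizontal variables to rows $1,\ldots,L$, and the vertical variables to columns $1,\ldots,L$. Let $e_{ij}$ count the constraints between row $i$ and column $j$. If the two assignments are drawn independently from a pairwise independent family, then $\sum e_{ij}^2$ has expectation $O(N+N^2/L^2)=O(N^{4/3})$. Such a family of polynomial size exists, so we can find assignments that meet this bound.

Number the variables of each direction $1,\ldots,N$. Put $\delta=1/(100N)$ and $\zeta=\delta^2/10$. A horizontal variable $u$ in row $i$ has a wire of nodes at $(x,10i+u\delta)$. A vertical variable $v$ in column $j$ has a wire of nodes at $(10j+1+v\delta,y)$. Here $x$ and $y$ run over $0,\ldots,10L+10$. For each pair $(i,j)$, write $e=e_{ij}$, and treat the variables occurring in its $e$ constraints as follows.
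\begin{itemize}
\item For horizontal $u$, replace its node with $x=10j-1$ by $e$ copies. Add $e$ {\em plus}\/ nodes at distance $\zeta$ above the point $p_u=(10j-\zeta,10i+u\delta)$, and $e$ {\em minus}\/ nodes at distance $\zeta$ below it.
\item For vertical $v$, replace its node with $y=10i+2$ by $e$ copies. Add $e$ plus nodes at distance $\zeta$ to the left of $p_v=(10j+1+v\delta,10i+1+\zeta)$, and $e$ minus nodes at distance $\zeta$ to its right.
\end{itemize}
For each of the $e$ constraints, on $u$ and $v$ say, put a {\em probe}\/ near $(10j,10i+1)$, at distance $1$ from both $p_u$ and $p_v$. It is adjacent to the plus nodes of $u$ and $v$, but not to their minus nodes. For any other variable, it is adjacent to both of these sets or to neither. These conditions are strict, so the probe can be rounded to a rational point. There are $n=O(NL+\sum e_{ij}^2)=O(N^{4/3})$ nodes.

A colour consists of a {\em kind}\/ and a {\em value}. The kind records the role and direction of a node and, for a wire node, its position $x$ or $y$ modulo $10$. The value lies in $\{1,2,3\}$, except that the value of a probe is a pair $(a,b)$. Large node costs force each node to have its own kind, and each probe to have a pair allowed by its constraint. The non-zero entries of $W$ are as follows.
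\begin{itemize}
\item A {\em penalty}\/ of $2$ applies to different values on wire kinds with the same direction and cyclically consecutive positions. It also applies to different values on the kind of the copies and the plus or minus kind of the same direction.
\item A probe with value $(a,b)$ pays $-1$ for each adjacent horizontal plus node of value $a$, and $+1$ for each adjacent horizontal minus node of value $a$. The same holds vertically, with $b$.
\end{itemize}
By the choice of $\delta$ and $\zeta$, penalties arise only between nodes of the same variable.

Fix $(i,j)$ and one of its variables $u$. Let $D_u$ be the largest difference, over the three values, between the numbers of plus nodes and minus nodes of $u$ with that value. Each of the $e$ copies disagrees with at least $D_u$ of these nodes, so they incur penalties of at least $2eD_u$. Each of the $e$ probes pays at least $-2e-\sum_uD_u$. The total cost is therefore at least $-2\sum e_{ij}^2$ plus half of all penalties. When there are no penalties, each variable has a single value, and a probe pays $-2e$ exactly when its pair matches both of its variables. So the optimum is $-2\sum e_{ij}^2$ if and only if the graph is 3-colourable. Since $n^{3/4}=O(N)$, the result follows.
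\end{proofof}

\begin{proofof}{Lemma \ref{le:halve}}
For a move $z=(v,c)$, the difference $h_v(c)-h_v(\tau_v)$ equals a known number, plus $\sum_{y\in M}\beta(y,z)a(y,z)$, plus $O(1)$. The sum of $a(y,z)$ over $M\cap K$ is $|\capp(z,K)|$ or $|M\cap K|-|\capp(z,K)|$, according to the bit $\epsilon(z,K)$. Only $O(1)$ classes matter for each $z$, and below we consider only caps of interacting types.

It suffices to estimate each cap size to within $\eta t$, for a small constant $\eta$. For $t\geqslant t_0$, this gives all the differences to within $t/8$. We then keep the colours of $\Lambda_v$ whose estimate is within $t/4$ of the least estimate. These form lists of precision $t/2$.

By Lemma~\ref{le:sparse}, the cap sizes sum to $O(tn)$. So $O(nt^{-3/4})$ caps have more than $t^{7/4}$ elements. We guess which they are, and their sizes. Call the other caps {\em small}.

Form $R_1,R_2\subseteq M$ by choosing each true move independently, with probabilities $p_1=\min\{1,Ct^{-5/4}\log n\}$ and $p_2=\min\{1,Ct^{-3/4}\log n\}$. There are $O(n)$ caps. For a large constant $C$, Chernoff bounds show that the following all hold with probability at least $3/4$.
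\begin{itemize}
\item Every small cap has $O(t^{1/2}\log n)$ elements in $R_1$.
\item Any two caps with the same intersection with $R_1$ differ in at most $t^{5/4}$ elements.
\item For any two caps $U,U'$ that differ in at most $t^{5/4}$ elements, the number $(|U\cap R_2|-|U'\cap R_2|)/p_2$ is within $\eta t$ of $|U|-|U'|$.
\end{itemize}
Fix a class $K$ and a nearby group $P$. By (F3), the small caps $\capp(z,K)$ with $z\in P$ have $O(|R_1\cap K|\,t^{1/2}\log n+1)$ distinct intersections with $R_1$. By Markov's inequality, we can also assume that $|R_i|=O(p_in)$. The total number of distinct intersections is then $\Ot(nt^{-3/4}+L^2)$.

We guess $R_1$ and $R_2$, after which we can compute their intersections with every cap. For each distinct intersection with $R_1$, we guess the size of one small cap that has it. The last two properties then give the required estimate for every small cap.
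\end{proofof}

\begin{proofof}{Lemma \ref{le:bend}}
Write the $i$th bend as $\{x_i,y_i\},\{x'_i,y'_i\}$, where the first contact is within $5\rho$ of $\ell_0$. Let $u_i$ be the node of $y_i$ and $y'_i$. The nodes $u_i$ lie in a strip of width $30L\rho$, which meets $O(L(1+L\rho))$ cells. Put $\omega=\min\{1,L\rho\}$, so that $(1+L\rho)\omega\leqslant2L\rho$. It suffices to show that each cell contains $O(\omega/\theta)$ of the $u_i$, counted with multiplicity.

Fix a cell. At the cost of a constant factor, we may assume that the groups of $x_i,y_i,x'_i,y'_i$ do not depend on $i$. The nodes $u_1,\ldots,u_N$ are then distinct. Call a unit vector $\nu$ a {\em normal}\/ at $u_i$ if
\[
\nu\cdot(u_j-u_i)\leqslant\|u_j-u_i\|^2\qquad\mbox{for all $j$}.
\]
The pair $\{x_i,y_i\}$ is a contact, while $\{x_i,y_j\}$ is not, for $j\ne i$. So the unit circle about $x_i$ separates $u_i$ from all the other $u_j$. If $u_i$ is inside it, then expanding $\|u_j-x_i\|^2>\|u_i-x_i\|^2$ gives $2(x_i-u_i)\cdot(u_j-u_i)<\|u_j-u_i\|^2$. Since $\|x_i-u_i\|\geqslant1/2$, the direction of $x_i-u_i$ is a normal. If $u_i$ is outside, then the same expansion shows that the opposite direction is a normal. Thus $u_i$ has a normal $\nu_i$ along its first contact and, in the same way, a normal $\nu'_i$ along its second.

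At the cost of another constant factor, we may assume that all $\nu_i$ are within angle $\eta=\min\{10\rho,1/100\}=O(\omega)$ of one direction, which we call upward. If $10\rho\leqslant1/100$, we take this direction along $\ell_0$. Otherwise $\omega=\Omega(1)$. In both cases, the horizontal coordinates of the $u_i$ lie in an interval of length $O(\omega)$.

Consider a chord between two of the $u_i$, of length $l$ and inclination $\alpha$. The normal at its lower end shows that $\sin|\alpha|\leqslant l+\eta\leqslant1/50$. Number the points from left to right. Let the chord from $u_i$ to $u_{i+1}$ have length $l_i$, inclination $\alpha_i$ and unit direction $e_i$. Then $\sum l_i=O(\omega)$ and $|\alpha_i|=O(\omega)$.

For $1<i<N$, every normal $\nu$ at $u_i$ satisfies
\begin{equation} \label{eq:normal}
\nu\cdot e_i\leqslant l_i\qquad\mbox{and}\qquad\nu\cdot e_{i-1}\geqslant-l_{i-1}.
\end{equation}
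For $\nu_i=(-\sin\alpha,\cos\alpha)$, these read $\sin(\alpha_i-\alpha)\leqslant l_i$ and $\sin(\alpha-\alpha_{i-1})\leqslant l_{i-1}$. Hence $\alpha_i-\alpha_{i-1}\leqslant2(l_{i-1}+l_i)$. The sequence $(\alpha_i)$ thus has total increase $O(\omega)$ and range $O(\omega)$, so $\sum|\alpha_i-\alpha_{i-1}|=O(\omega)$.

By (\ref{eq:normal}), both $|\nu_i\cdot e_i|$ and $|\nu'_i\cdot e_i|$ are at most $l_{i-1}+l_i+|\alpha_i-\alpha_{i-1}|$. The angle of the $i$th bend is therefore at most $\pi$ times this quantity. Summing over $1<i<N$ gives $(N-2)\theta=O(\omega)$. Since $\theta\leqslant\rho=O(\omega)$, we conclude that $N=O(\omega/\theta)$.
\end{proofof}

\begin{thebibliography}{BBKMZ20}

\bibitem[AKK99]{AKK} S.~Arora, D.~Karger and M.~Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. {\em J. Comput. Syst. Sci.}, 58:193--210, 1999.

\bibitem[AMNS22]{AMNS} A.~Agrawal, D.~Marx, D.~Neuen and J.~Slusallek. Computing square colorings on bounded-treewidth and planar graphs. arXiv:2211.04458, 2022.

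\bibitem[BBKMZ20]{BBKMZ} M.~de Berg, H.L.~Bodlaender, S.~Kisfaludi-Bak, D.~Marx and T.C.~van der Zanden. A framework for exponential-time-hypothesis-tight algorithms and lower bounds in geometric intersection graphs. {\em SIAM J. Comput.}, 49:1291--1331, 2020.

\bibitem[CH23]{CH} T.M.~Chan and S.~Har-Peled. On the number of incidences when avoiding an induced biclique in geometric settings. In {\em Proc. SODA}, 2023. arXiv:2112.14829.

\bibitem[CR93]{CR} S.~Chopra and M.R.~Rao. The partition problem. {\em Math. Program.}, 59:87--115, 1993.

\bibitem[DK07]{DK} J.~D\'{\i}az and M.~Kami\'nski. Max-cut and max-bisection are NP-hard on unit disk graphs. {\em Theor. Comput. Sci.}, 377:271--276, 2007.

\bibitem[DW05]{DW} V.~Dujmovi\'c and D.R.~Wood. Stacks, queues and tracks: layouts of graph subdivisions. {\em Discrete Math. Theor. Comput. Sci.}, 7:155--202, 2005.

\bibitem[FLB17]{FLB} J.~Fairbrother, A.N.~Letchford and K.~Briggs. A two-level graph partitioning problem arising in mobile wireless communications. arXiv:1705.08773, 2017.

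\bibitem[GP84]{GP} J.E.~Goodman and R.~Pollack. On the number of $k$-subsets of a set of $n$ points in the plane. {\em J. Combin. Theory Ser. A}, 36:101--104, 1984.

\bibitem[Har11]{HP} S.~Har-Peled. A simple proof of the existence of a planar separator. arXiv:1105.0103, 2011.

\bibitem[HM85]{HM} D.S.~Hochbaum and W.~Maass. Approximation schemes for covering and packing problems in image processing and VLSI. {\em J. ACM}, 32:130--136, 1985.

\bibitem[HS11]{HS} S.~Har-Peled and M.~Sharir. Relative $(p,\varepsilon)$-approximations in geometry. {\em Discrete Comput. Geom.}, 45:462--496, 2011.

\bibitem[IPZ01]{IPZ} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? {\em J. Comput. Syst. Sci.}, 63:512--530, 2001.

\bibitem[KOR22]{KOR} S.~Kisfaludi-Bak, K.~Okrasa and P.~Rz\c{a}\.{z}ewski. Computing list homomorphisms in geometric intersection graphs. arXiv:2202.08896, 2022.

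\bibitem[KW82]{KW} D.J.~Kleitman and K.J.~Winston. On the number of graphs without 4-cycles. {\em Discrete Math.}, 41:167--172, 1982.

\bibitem[MW26]{MW} M.~Marin and R.~Watrigant. Small independent sets versus small separator in geometric intersection graphs. arXiv:2604.26533, 2026.

\bibitem[VC71]{VC} V.N.~Vapnik and A.Ya.~Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. {\em Theory Probab. Appl.}, 16:264--280, 1971.

\end{thebibliography}

\end{document}
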